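\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Hb}{\bar{\mathbf H}}

\begin{document}
\title{Monotonicity of MIMO-MRC in the Rician Factor under Uncorrelated Scattering and a Rank-1 Line of Sight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At fixed total channel power, raising the Rician factor $K$ strengthens the line of sight (LoS) but weakens the scattering. This paper determines when the exchange benefits multiple-input multiple-output maximum-ratio-combining (MIMO-MRC), for any numbers $m,n$ of antennas, under uncorrelated scattering and a rank-$1$ LoS. We prove that the outage probability decreases over the whole range of $K$ if and only if the normalized signal-to-noise ratio (SNR) threshold is at most $mn$. It follows that the $\epsilon$-outage capacity is increasing in $K$ if and only if $\epsilon\le 1/2$. We also prove that the maximum eigenvalue of the underlying non-central Wishart matrix increases with $K$ in the increasing concave order. Hence the ergodic capacity of the MRC link, and the average of every convex decreasing error rate, improve with $K$ at every SNR. Rayleigh fading minimizes the outage at some threshold only for $2\times2$ arrays and for arrays with a single antenna at one end. For an orthogonal full-rank LoS, the outage result holds with $\max(m,n)$ in place of $mn$. With transmit correlation, monotonicity can fail, and we give an explicit range of $K$ and of the threshold in which the outage still decreases.
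\end{abstract}

\section{Introduction}
Multiple-input multiple-output maximum-ratio-combining (MIMO-MRC) sends one stream along the strongest eigenmode of the channel. In Rician fading, its output signal-to-noise ratio (SNR) is proportional to the maximum eigenvalue of a non-central Wishart matrix. The Rician factor $K$ divides a fixed channel power between the line of sight (LoS) and the scattered paths, and a basic question is whether a larger $K$ gives a better link.

For uncorrelated scattering, the cumulative distribution function (c.d.f.) of the maximum eigenvalue is a determinant of special functions \cite{kang,jin}, and it satisfies known differential equations \cite{vidunas}. Correlated cases are treated in \cite{dm,source}. The sign of the dependence on $K$ is not visible in these formulas. Jin \emph{et al.} \cite{jin} showed that the leading high-SNR term of the outage probability decreases with $K$, and they observed numerically that the trend reverses at high outage levels. Dharmawansa \emph{et al.} \cite{source} found the same reversal for correlated $2\times2$ channels and concluded that a strong LoS is not always beneficial. They also described an outage barrier that forms at the normalized threshold $4$ as $K\to\infty$.

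Comparisons valid at every SNR are known in two settings. In the first, the LoS grows while the scattered power stays fixed \cite{anderson,hosli,mono}, so that the total power increases. In the second, the total power is fixed but one end has a single antenna. There, Tepedelenlioglu \emph{et al.} \cite{tep} ordered the scalar Rician laws in the convex and Laplace transform orders and applied the result to receive combining. For MIMO mutual information at fixed power, large-system results are available \cite{debbah}. We know of no monotonicity result at finite SNR for MIMO-MRC at fixed power with several antennas at both ends.

This paper gives such results for all array sizes $m\times n$, under uncorrelated scattering and a rank-$1$ LoS. Theorem~\ref{thm1} shows that the barrier at $mn$ is exact at finite $K$: the outage decreases with $K$ at every threshold up to $mn$, and at no larger threshold does it decrease for all $K$. The reversal can therefore occur only when the link is in outage more than half of the time. Theorem~\ref{thm2} shows that the reversal never outweighs the gain for any increasing concave performance measure. We then identify the arrays for which Rayleigh fading can be optimal, treat an orthogonal LoS, and examine the effect of correlation.

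The proofs start from the classical Poisson mixture representation of a non-central law. The main new step is a recursive inequality between consecutive mixture components. We also use the FKG inequality, which was applied to eigenvalue densities in \cite{perlman}, and the sign-change criterion of \cite{kn}.

We write $(\cdot)^\dagger$ for the Hermitian transpose, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The Pochhammer symbol is $(a)_k$, and $a_+=\max(a,0)$. The complete homogeneous symmetric polynomial of degree $j$ is $h_j$, and $\Delta(\mathbf y)=\prod_{i<k}(y_i-y_k)$. A prime denotes $d/dx$. Throughout,
\[
N=mn,\qquad s=m+n,\qquad p=(m-1)(n-1)=N-s+1,\qquad \kappa=\frac{K}{K+1}.
\]

\section{CDF of the Maximum Eigenvalue}
\begin{defn}\label{def1}
Let $\mathbf G$ be an $n\times m$ matrix with independent $\mathcal{CN}(0,1)$ entries. Let $\Hb$ be deterministic with $\|\Hb\|_F^2=N$, and let $\mathbf T$ be positive definite with $\tr\mathbf T=m$. For $K\ge0$ put
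\begin{equation}\label{model}
\mathbf H=\sqrt{\frac{K}{K+1}}\,\Hb+\sqrt{\frac1{K+1}}\,\mathbf G\mathbf T^{1/2},\qquad
\lambda_K=\lambda_{\max}(\mathbf H^\dagger\mathbf H),\qquad P_K(t)=\Pr\{\lambda_K\le t\}.
\end{equation}
The \emph{uncorrelated rank-$1$ model} is the case in which $\mathbf T=\mathbf I_m$ and $\Hb$ has rank one.
\end{defn}
The total power $\E\|\mathbf H\|_F^2=N$ does not depend on $K$.

\subsection{Dependence of the CDF on the Rician Factor}
In the uncorrelated rank-$1$ model, unitary invariance lets us take $\Hb=\sqrt N\mathbf e_1\mathbf e_1^\dagger$. Put
\[
\theta=NK,\qquad x=(K+1)t,\qquad \pi_k=e^{-\theta}\theta^k/k!.
\]
The law of $\sqrt{K+1}\,\mathbf H$ has density $\exp(-\theta+2\sqrt\theta\,\Re G_{11})$ with respect to that of $\mathbf G$. Averaging over a common phase of the entries gives
\begin{equation}\label{mix}
P_K(t)=\sum_{k\ge0}\pi_kF_k(x),\qquad F_k(x)=\frac1{k!}\,\E\left[|G_{11}|^{2k}\,\mathbf 1\{\|\mathbf G\|^2\le x\}\right].
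\end{equation}
Each $F_k$ is a c.d.f. Define
\begin{equation}\label{zdef}
d_k=F_k-F_{k+1}\quad(k\ge0),\qquad z_l=\frac{xF_l'-Nd_l}{l}-d_{l-1}\quad(l\ge1).
\end{equation}
Appendix~\ref{appA} shows that $xF_0'=Nd_0$ and $0<xF_k'\le (N+k)d_k\le N+k$. We may thus differentiate \eqref{mix} term by term. Since $\theta\pi_{l-1}=l\pi_l$, we obtain
\begin{equation}\label{Z}
(K+1)\frac{\partial P_K(t)}{\partial K}=\sum_{k\ge0}\pi_k\left[xF_k'-(N+\theta)d_k\right]=\theta\sum_{l\ge1}\pi_{l-1}z_l(x).
\end{equation}
The terms of these series need not have a common sign. The first theorem gives the sign of the sum.

\begin{thm}\label{thm1}
Consider the uncorrelated rank-$1$ model with any $m,n\ge1$. Then
\[
\frac{\partial P_K(t)}{\partial K}<0\qquad\text{for all }K>0\text{ and }0<t\le mn.
\]
If $t>mn$, then $P_K(t)$ is strictly increasing in $K$ for $K\ge mn/(t-mn)$.
\end{thm}
\begin{proof}
See Appendix~\ref{appB}.
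\end{proof}
When $\min(m,n)=1$, the first assertion also follows from Amos's bound on ratios of Bessel functions \cite{amos}. The second theorem shows that one integration removes the restriction on $t$.

\begin{thm}\label{thm2}
Consider the uncorrelated rank-$1$ model with any $m,n\ge1$. For every $t>0$, the quantity
\[
\E(t-\lambda_K)_+=\int_0^tP_K(u)\,du
\]
is strictly decreasing in $K\ge0$. In particular, $\lambda_K$ increases with $K$ in the increasing concave order.
\end{thm}
\begin{proof}
See Appendix~\ref{appC}.
\end{proof}

\section{Performance of MIMO Beamforming}
Consider a link with $m$ transmit and $n$ receive antennas whose channel \eqref{model} is known at both ends. At transmit SNR $\bar\gamma$, beamforming along the leading eigenvector of $\mathbf H^\dagger\mathbf H$ followed by MRC gives the output SNR $\gamma=\bar\gamma\lambda_K$ \cite{kang}.

\subsection{Outage Probability}
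The outage probability at threshold $\gamma_{\rm th}$ is $P_K(t)$ with $t=\gamma_{\rm th}/\bar\gamma$, so Theorem~\ref{thm1} applies directly. It can also be stated at a fixed reliability. For $0<\epsilon<1$, let $t_\epsilon(K)$ solve $P_K(t)=\epsilon$. The $\epsilon$-outage capacity of the link is $\log_2(1+\bar\gamma t_\epsilon(K))$.

\begin{cor}
In the uncorrelated rank-$1$ model, the $\epsilon$-outage capacity is strictly increasing in $K\ge0$ for every $\epsilon\le1/2$. For no $\epsilon>1/2$ is it nondecreasing on $K\ge0$.
\end{cor}
\begin{proof}
With $\Hb=\sqrt N\mathbf e_1\mathbf e_1^\dagger$, we have $(\Re H_{11})^2\le\lambda_K\le\|\mathbf H\|_F^2$. For fixed $\mathbf G$, both bounds equal $N+2\sqrt{N/K}\,\Re G_{11}+O(1/K)$. Hence $P_K(N)\to1/2$, and Theorem~\ref{thm1} gives $P_K(N)>1/2$ for all $K$. If $\epsilon\le1/2$, then $t_\epsilon(K)<N$, and Theorem~\ref{thm1} shows that $t_\epsilon$ is strictly increasing. If $\epsilon>1/2$, then $t_\epsilon(K)>N$ for large $K$, while $t_\epsilon(K)\to N$.
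\end{proof}

Above the barrier, one may ask whether it is ever best to have no LoS at all. The answer depends on the array, and the $2\times2$ configuration is exceptional.

\begin{pro}\label{pro1}
Consider the uncorrelated rank-$1$ model.
\begin{enumerate}
\item If $\min(m,n)=1$ or $m=n=2$, then $P_K(t)$ is strictly increasing in $K\ge0$ whenever $t\ge t_0=(m+1)(n+1)/(2-p)$.
\item For every other array and every $t>0$, we have $P_K(t)<P_0(t)$ for all sufficiently small $K>0$.
\end{enumerate}
\end{pro}
\begin{proof}
See Appendix~\ref{appD}.
\end{proof}

The barrier $mn$ is the gain $\|\Hb\|^2$ of the pure LoS channel. The same rule holds when the arrays are designed to make the LoS matrix orthogonal.

\begin{pro}\label{pro2}
Let $\mathbf T=\mathbf I_m$, and let $\Hb$ have $\min(m,n)$ equal singular values. Then $P_K(t)$ is strictly decreasing on $K\ge0$ if and only if $0<t\le\max(m,n)$.
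\end{pro}
\begin{proof}
See Appendix~\ref{appD}.
\end{proof}

\subsection{Ergodic Capacity and Error Rate}
\begin{cor}\label{cor2}
Consider the uncorrelated rank-$1$ model, and let $0\le K_1<K_2$. Let $\varphi$ be nondecreasing and concave on $(0,\infty)$, with $\E|\varphi(\lambda_{K_i})|<\infty$. Then $\E\varphi(\lambda_{K_1})\le\E\varphi(\lambda_{K_2})$, and the inequality is strict if $\varphi$ is not affine.
\end{cor}
\begin{proof}
There are a constant $\alpha\ge0$ and a nonnegative measure $\eta$ on $(0,\infty)$ such that
\[
\varphi(\lambda)=\varphi(1)+\alpha(\lambda-1)+\int\left[(t-1)_+-(t-\lambda)_+\right]\eta(dt).
\]
Apply Theorem~\ref{thm2} to the integral and to $\E\lambda_K=\lim_{t\to\infty}[t-\E(t-\lambda_K)_+]$.
\end{proof}
Thus, at every $\bar\gamma>0$, the ergodic capacity $\E\log_2(1+\gamma)$ of the MRC link strictly increases with $K$. Every average error rate of the form $a\,\E Q(\sqrt{b\gamma})$, where $a,b>0$ and $Q$ is the Gaussian tail function, strictly decreases. The rank assumption in Corollary~\ref{cor2} cannot be dropped. For an orthogonal LoS with $2\le m\le n$, we have $\E\lambda_K\to n<\E\lambda_0$.

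\subsection{The Effect of Correlation}
Let $\Hb=\sqrt N\mathbf u\mathbf v^\dagger$ with unit vectors $\mathbf u,\mathbf v$. Evaluating the density of $\mathbf H$ at the origin gives
\begin{equation}\label{high}
P_K(t)\sim C\,t^N(K+1)^N\exp(-NK\,\mathbf v^\dagger\mathbf T^{-1}\mathbf v)\qquad(t\to0),
\end{equation}
where $C$ does not depend on $K$. If $\mathbf v$ is a leading eigenvector of $\mathbf T$, the right side increases for $K<\lambda_{\max}(\mathbf T)-1$. Hence $\mathbf T=\mathbf I_m$ is the only correlation matrix for which either theorem holds in every LoS direction.

Alignment with the least eigenvector does not restore monotonicity. Take $m=2$, $\mathbf T=\operatorname{diag}(3/2,1/2)$, $\mathbf v=\mathbf e_2$, and let $n\to\infty$. By the law of large numbers, $\lambda_K/n$ tends to $3/2$, $1$, $3/2$ at $K=0$, $1/2$, $2$. At $t=5n/4<N$, the three outage probabilities tend to $0$, $1$, $0$.

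The following bounds hold for any mean and correlation. They quantify how the barrier described in \cite{source} forms.

\begin{pro}\label{pro3}
Let $\Hb$ and $\mathbf T$ be as in Definition~\ref{def1}. Put $t_*=\|\Hb\|^2$, and let $\mathbf v$ be a unit leading eigenvector of $\Hb^\dagger\Hb$. Then $\partial P_K(t)/\partial K<0$ whenever
\begin{equation}\label{window}
0<\sqrt t\le\sqrt\kappa\left(\sqrt{t_*}-\sqrt{\frac{N\,\mathbf v^\dagger\mathbf T\mathbf v}{K+1}}\right).
\end{equation}
If $t>t_*$, then $P_K(t)$ is strictly increasing for $K\ge t_*/(t-t_*)$.
\end{pro}
\begin{proof}
See Appendices~\ref{appB} and~\ref{appD}.
\end{proof}
For a rank-$1$ mean, the range \eqref{window} is nonempty when $K>(\mathbf v^\dagger\mathbf T\mathbf v-1)_+$. By \eqref{high}, this condition on $K$ is sharp when $\mathbf v$ is an eigenvector of $\mathbf T$.

\section{Conclusion}
Under uncorrelated scattering and a rank-$1$ LoS, moving power into the LoS improves MIMO-MRC at every outage level up to one half, and for every increasing concave measure of the output SNR. Both statements hold for all array sizes and all transmit SNRs, and the level one half is sharp. For a given $K>0$, the effect on outage changes sign only for normalized thresholds between $mn$ and $mn(1+1/K)$. We have not proved that it changes sign only once there. The exact range of monotonicity for general mean and correlation matrices also remains open.

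\appendices
\section{Properties of the Mixture Components}\label{appA}
By transposition we may assume $m\le n$. Put
\[
B_k=(m)_k(n)_k,\qquad b_k=(k+m)(k+n)=(k+1)(k+s-1)+p.
\]
For $q$ variables $\mathbf y$ and $\omega=\Delta(\mathbf y)^2\prod_iy_i^{n-m}$, we have
\begin{align}
\sum_i\partial_i\left(y_i\,\omega\,\partial_ih_{j+1}\right)&=(j+q)(j+q+n-m)\,\omega h_j,\label{D1}\\
\sum_i\partial_i\left(y_i^2\,\omega\,\partial_ih_{j+1}\right)&=(j+1)(j+2q+n-m)\,\omega h_{j+1}.\label{D2}
\end{align}
To verify these standard identities, let $L_r=\sum_iy_i^{m-n}\partial_i\,y_i^{n-m+r}\partial_i$. For $r=1,2$, the left sides equal $(\omega/\Delta)[L_r(\Delta h_{j+1})-h_{j+1}L_r\Delta]$. The product $\Delta h_{j+1}$ is the alternant with exponents $(q+j,q-2,\dots,0)$. In one variable, $L_1y^e=e(e+n-m)y^{e-1}$ and $L_2y^e=e(e+n-m+1)y^e$. Alternants with a repeated exponent vanish, and \eqref{D1}, \eqref{D2} follow.

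Let $\xi_1,\dots,\xi_{m-1}>0$ have the Wishart eigenvalue density proportional to $\Delta(\boldsymbol\xi)^2\prod_i\xi_i^{n-m}e^{-\xi_i}$, and put $y_i=\xi_i/x$. Define
\[
\langle f\rangle=\E\Big[f(\mathbf y)\prod_i(1-y_i)_+^2\Big],\qquad a_j=\langle h_j\rangle,
\]
with $a_0=1$ and $a_j=0$ for $j\ge1$ when $m=1$. Further, let
\[
U_k=\sum_{j=0}^ka_j,\quad V_k=\sum_{j=0}^kja_j,\quad W_k=\sum_{j=0}^k(k+1-j)a_j,\quad J_k=\frac1{W_k}\sum_{j=0}^kj(k+1-j)a_j.
\]
Then $U_k=\langle h_k(1,\mathbf y)\rangle$ and $W_k=\langle h_k(1,1,\mathbf y)\rangle$. For $l\ge1$,
\begin{equation}\label{sums}
W_l=W_{l-1}+U_l,\qquad lU_l=W_{l-1}+V_l,\qquad W_lJ_l=W_{l-1}J_{l-1}+V_l.
\end{equation}

\begin{lem}\label{lem1}
There is a constant $C>0$, depending only on $m$ and $n$, such that
\[
xF_k'=C\,k!\,x^{k+s-1}e^{-x}\,\frac{U_k}{B_k},\qquad d_k=C\,k!\,x^{k+s-1}e^{-x}\,\frac{W_k}{B_{k+1}}.
\]
\end{lem}
\begin{proof}
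The eigenvalues $\boldsymbol\ell$ of $\mathbf G^\dagger\mathbf G$ have density proportional to $\omega(\boldsymbol\ell)e^{-\sum_i\ell_i}$, with $q=m$ \cite{james}. Averaging over the Haar distributed singular vectors gives $\E[|G_{11}|^{2k}\mid\boldsymbol\ell]=k!^2h_k(\boldsymbol\ell)/B_k$. Thus
\[
F_k=\frac{k!}{B_k}\,\E\left[h_k(\boldsymbol\ell)\,\mathbf 1\{\max_i\ell_i\le x\}\right],
\]
and differentiation gives the first formula. Also,
\[
d_k=\frac{k!}{B_{k+1}}\,\E\left[\big(b_kh_k-(k+1)h_{k+1}\big)\mathbf 1\{\max_i\ell_i\le x\}\right].
\]
By \eqref{D1} and Euler's identity, $(b_kh_k-(k+1)h_{k+1})\,\omega e^{-\sum_r\ell_r}$ is the divergence of the field with components $\ell_i\,\omega e^{-\sum_r\ell_r}\partial_ih_{k+1}$. Apply the divergence theorem on $[0,x]^m$. On the face $\ell_1=x$ we have $\partial_1h_{k+1}=h_k(x,x,\ell_2,\dots,\ell_m)$, which gives the second formula.
\end{proof}

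For $l\ge1$ and $k\ge0$ define
\begin{equation}\label{defs}
g_l=\frac{d_{l-1}}{d_l}=\frac{b_lW_{l-1}}{lxW_l},\qquad c_l=xg_l-(l+s-1),\qquad A_k=p-kc_k,\qquad \rho_k=\frac{xV_{k+1}}{W_k},
\end{equation}
with $c_0=0$. These quantities satisfy
\begin{align}
xF_k'&=(N+k-kc_k)\,d_k,\label{I1}\\
z_l&=(1-c_l-g_l)\,d_l=[\,l+s-(1+x)g_l\,]\,d_l,\label{I2}\\
(l+1)c_l&=p-g_l\rho_{l-1},\label{I3}\\
xW_k'/W_k&=A_k-\rho_k.\label{I4}
\end{align}
Indeed, Lemma~\ref{lem1} and \eqref{sums} give $xF_k'=b_kd_k-kxd_{k-1}$, where the last term is absent for $k=0$. This is \eqref{I1}, and \eqref{I2} then follows from \eqref{zdef}. Next, $lW_l=(l+1)W_{l-1}+V_l$ gives $b_l=(l+1)xg_l+g_l\rho_{l-1}$, which is \eqref{I3}. Finally, divide $xd_k'=xF_k'-xF_{k+1}'$ by $d_k$. The left side becomes $k+s-1-x+xW_k'/W_k$, and the right side becomes $(k+s-1+A_k)-(x+\rho_k)$. This proves \eqref{I4}.

If $m=1$, then $W_k=k+1$ and $c_k=A_k=\rho_k=0$. Parts 2) and 3) of the next lemma hold trivially in that case.

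\begin{lem}\label{lem2}
Let $m\ge2$, $k\ge0$ and $l\ge1$.
\begin{enumerate}
\item For all $x>0$, we have $c_l>0$ and $0<\rho_k<A_k\le p$.
\item For $x\ge N$, we have $\rho_k/x\le A_k/(x+2+k/2)$.
\item For $x\ge N$, we have $x\,[\log(W_{l-1}/W_l)]'\le\rho_{l-1}/(2x)$.
\end{enumerate}
\end{lem}
\begin{proof}
\emph{Step 1: the coefficients $a_j$.} Take $q=m-1$. Multiply \eqref{D1}, and then the difference of \eqref{D1} and \eqref{D2}, by $\prod_i(1-y_i)^2e^{-xy_i}$, and integrate by parts over $(0,1)^q$. This gives
\begin{align*}
b_{j-1}a_j&=\Big\langle\sum_i\Big(x+\frac2{1-y_i}\Big)y_i\partial_ih_{j+1}\Big\rangle,\\
b_{j-1}a_j-(j+1)(j+s-2)a_{j+1}&=\Big\langle\sum_i\big(x(1-y_i)+2\big)y_i\partial_ih_{j+1}\Big\rangle.
\end{align*}
By Euler's identity,
\begin{equation}\label{ratio}
b_{j-1}a_j>(j+1)\max(x,j+s)\,a_{j+1}\qquad(j\ge0).
\end{equation}
Comparing the coefficients of each $a_j$, with $b_l-b_{j-1}=(l+1-j)(l+j+s-1)$, shows that
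\[
lc_lW_l=b_lW_{l-1}-l(l+s-1)W_l=\sum_{j=0}^{l-1}(l-j)\left[b_{j-1}a_j-(j+1)(j+s)a_{j+1}\right].
\]
Hence $c_l>0$ and $A_k\le p$.

For $j\ge1$, the ratio $b_{j-1}/j=j+s-2+p/j$ is at most $N$ if $j\le p$, and at most $j+s$ if $j>p$. So for $x\ge N$, \eqref{ratio} shows that $ja_j$ is decreasing in $j\ge1$. Chebyshev's sum inequality then gives
\begin{equation}\label{cheb}
W_kJ_k=\sum_{j=1}^{k+1}(k+1-j)\,ja_j\ge\frac k2\,V_{k+1}\qquad(x\ge N).
\end{equation}

\emph{Step 2: the derivative of $W_k$.} Put $S=\sum_iy_i/(1-y_i)$ and $\tilde h_k=h_k(1,1,\mathbf y)$. The law of $\boldsymbol\xi$ does not depend on $x$, so $xa_j'=2\langle Sh_j\rangle-ja_j$. Therefore
\begin{equation}\label{dW}
xW_k'=2\langle S\tilde h_k\rangle-W_kJ_k.
\end{equation}
Since $\tilde h_k$ increases with $k$, we have $y_i\partial_i\tilde h_{k+1}=\sum_{r=1}^{k+1}y_i^r\tilde h_{k+1-r}\le\tilde h_k\,y_i/(1-y_i)$. Summing over $i$ gives $\langle S\tilde h_k\rangle\ge W_{k+1}J_{k+1}=W_kJ_k+V_{k+1}$. By \eqref{I4} and \eqref{dW},
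\[
A_k-\rho_k\ge J_k+2\rho_k/x.
\]
As $\rho_k>0$, this completes part 1). Together with \eqref{cheb}, it proves part 2).

\emph{Step 3: a correlation inequality.} We claim that $\beta_j=\langle Sh_j\rangle/a_j$ is nondecreasing in $j$. Order the $y_i$, and consider triangular interlacing arrays with longest row $\mathbf y$. Let $\zeta$ be the entry in the row of length one. Integrating an alternant with exponents $(e_1,\dots,e_r)$ over the rows that interlace a given longer row yields a positive multiple of the alternant with exponents $(e_1+1,\dots,e_r+1,0)$. By induction, the integral of $\zeta^j$ over the shorter rows is a positive multiple of $\Delta(\mathbf y)h_j(\mathbf y)$. Hence $\beta_j=\E_jS$, where $\E_j$ refers to the density on arrays proportional to
\[
\zeta^j\,\mathbf 1\{\text{interlacing}\}\prod_{i<k}(y_i-y_k)_+\prod_iy_i^{n-m}(1-y_i)_+^2e^{-xy_i}.
\]
Each factor $f$ satisfies $f(\mathbf a\vee\mathbf b)f(\mathbf a\wedge\mathbf b)\ge f(\mathbf a)f(\mathbf b)$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. So does the product. The FKG inequality \cite{kr} states that coordinatewise increasing functions are nonnegatively correlated under such a density. Thus $\beta_{j+1}=\E_j[S\zeta]/\E_j\zeta\ge\beta_j$.

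Now $\langle S\tilde h_k\rangle/W_k$ is the average of the $\beta_j$ with weights $(k+1-j)_+a_j$. Passing from $k$ to $k+1$ multiplies these weights by a factor increasing in $j$ and adds weight at $j=k+1$. The average is therefore nondecreasing in $k$. By \eqref{dW} and \eqref{sums},
\[
x\,[\log(W_{l-1}/W_l)]'\le J_l-J_{l-1}=\frac{V_l-U_lJ_{l-1}}{W_l}.
\]
For $x\ge N$, \eqref{cheb} and $lU_l\ge W_{l-1}$ give $U_lJ_{l-1}\ge(l-1)V_l/(2l)$. The last display is then at most $(l+1)V_l/(2lW_l)\le V_l/(2W_{l-1})$, which is part 3).
\end{proof}

\begin{lem}\label{lem3}
If $z_l(x)\ge0$, then $l\ge p$, $x\ge N$ and $A_{l-1}(x)<2$.
\end{lem}
\begin{proof}
By \eqref{defs} and \eqref{I2},
\begin{equation}\label{crit}
z_l\ge0\iff g_l\le1-c_l\iff (x+1)c_l+l\le x+1-s.
\end{equation}
In particular $x\ge l+s-1$, so $l\ge p$ implies $x\ge N$. If $p\le1$, the other two assertions are immediate.

Let $p\ge2$. Whenever $z_l\ge0$, Lemma~\ref{lem2} and \eqref{I3} give $0<c_l<1$ and $(l+1)c_l>p-(1-c_l)A_{l-1}$. Equivalently,
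\begin{equation}\label{star}
A_l<c_l+(1-c_l)A_{l-1}.
\end{equation}
Since $A_{l-1}\le p$, we get $(l+1)c_l>pc_l$, so $l\ge p$.

Fix $x$, and suppose that $l$ is the smallest index with $z_l\ge0$ and $A_{l-1}\ge2$. By \eqref{star}, $A_{l-1}-A_l>c_l$, which says that $(l-1)(c_l-c_{l-1})>0$. Thus $l\ge2$ and $c_{l-1}<c_l$, and \eqref{crit} gives $z_{l-1}\ge0$. By minimality, $A_{l-2}<2$. Then \eqref{star} at the index $l-1$ gives $A_{l-1}<2$, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm1}}\label{appB}
We first prove the second assertion, for any $\Hb$ and $\mathbf T$. The event $\{\lambda_K\le t\}$ says that $\mathbf G\mathbf T^{1/2}$ lies in the spectral-norm ball with center $-\sqrt K\Hb$ and radius $\sqrt{t(K+1)}$. When $t/(K+1)>\|\Hb\|^2/K$, the radius grows faster than the center moves. The balls then increase strictly with $K$, and so do their probabilities. This also proves the second assertion of Proposition~\ref{pro3}.

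Now let $K>0$ and $t\le N$, so that $x\le N+\theta$. If $x<N$, every $z_l$ is negative by Lemma~\ref{lem3}, and \eqref{Z} finishes the proof. We may therefore write
\[
x=N+w,\qquad 0\le w\le\theta.
\]
Let a bar denote the average under the probability weights $\nu_k\propto\pi_kd_k$, and put
\[
e_k=k(1-c_k),\qquad\delta_k=k(k+s-1+c_k).
\]
By \eqref{Z} and \eqref{I1},
\begin{equation}\label{sign}
\partial P_K(t)/\partial K\ \text{ has the sign of }\ \bar e-\theta.
\end{equation}
Since $\delta_l=lxg_l$, we also have
\begin{equation}\label{shift}
\nu_l\delta_l=\theta x\,\nu_{l-1},\qquad\text{and hence}\qquad\bar\delta=\theta x.
\end{equation}
Both \eqref{sign} and \eqref{shift} hold for all $\theta,x>0$.

\emph{A lower bound for $c_l$.} Let $p\ge1$ and $\alpha=s+p/2$. We claim that
\begin{equation}\label{sub}
c_l\ge\frac p{2l+\alpha}\qquad\text{for }1\le l\le p+2w.
\end{equation}
By \eqref{I3} and part 2) of Lemma~\ref{lem2},
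\begin{equation}\label{rec}
(l+1)c_l\ge p-\frac{2(l+s-1+c_l)}{2x+l+3}\,A_{l-1}.
\end{equation}
Suppose that $l$ is the first index at which \eqref{sub} fails. Then $A_{l-1}\le p(l-1+\alpha)/(2l-2+\alpha)$, and this also holds for $l=1$ because $A_0=p$. Substituting this bound and $c_l<p/(2l+\alpha)$ in \eqref{rec} gives
\[
(2l-2+\alpha)(2x+l+3)<2(2l+\alpha)(l+s-1)+2p.
\]
With $x=p+s-1+w$, this reads $R(l)<0$, where
\[
R(l)=(2l+\alpha)(2p+2w+3-l)-(6p+4s+4w+2l+2).
\]
But $R$ is concave in $l$, and
\[
R(1)=(2s+p)(p+w-1)\ge0,\qquad R(p+2w)=(p-1)\left(s+\tfrac52p+2\right)+4w(p+1)\ge0.
\]
This contradiction proves \eqref{sub}.

\emph{Averaging.} Consider
\[
\Lambda_l=\delta_l-(N+2w)e_l+w^2=(l-w)^2-pl+(N+2w+1)\,lc_l.
\]
We have $\Lambda_0=w^2$. For $l>p+2w$, we have $\Lambda_l\ge l(l-p-2w)+w^2>0$. If $p=0$, then $\Lambda_l=(l-w)^2$ for all $l$. In the remaining case, $p\ge1$ and $1\le l\le p+2w$, put $\varepsilon=pl/(2l+\alpha)<p/2$. By \eqref{sub},
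\[
\Lambda_l\ge(l-w-\varepsilon)^2+\varepsilon(2l+N+1-\varepsilon)-pl>0,
\]
because $N+1-\varepsilon>\alpha$. Thus $\bar\Lambda>0$. By \eqref{shift},
\[
0<\bar\Lambda=x(\theta-\bar e)-w(\bar e-w).
\]
If $\bar e\ge\theta$, the right side is nonpositive, since $\theta\ge w\ge0$. Hence $\bar e<\theta$, and \eqref{sign} completes the proof.

\section{Proof of Theorem \ref{thm2}}\label{appC}
By \eqref{Z},
\[
\frac{\partial}{\partial K}\int_0^tP_K(u)\,du=\frac{\theta}{(K+1)^2}\sum_{l\ge1}\pi_{l-1}\int_0^{(K+1)t}z_l(x)\,dx.
\]
It suffices to show that $\int_0^Xz_l<0$ for every $l\ge1$ and $X>0$.

\emph{Each $z_l$ changes sign at most once.} By Lemma~\ref{lem3}, $z_l<0$ on $(0,N)$, and at any zero of $z_l$ we have $x\ge N$ and $A_{l-1}<2$. At such a zero, \eqref{defs} and parts 3) and 2) of Lemma~\ref{lem2} give
\[
x\left[\log\big((1+x)g_l\big)\right]'=-\frac1{1+x}+x\left[\log\frac{W_{l-1}}{W_l}\right]'\le-\frac1{1+x}+\frac{A_{l-1}}{2(x+2)}<0.
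\]
By \eqref{I2}, $z_l'>0$ at every zero. So $z_l$ is either negative everywhere, or negative and then positive.

\emph{Its total integral is nonpositive.} Let $\mu_k$ be the mean of the law $F_k$, and put $D_k=\mu_{k+1}-\mu_k=\int_0^\infty d_k$. Weight the law of $\mathbf G$ by $|G_{11}|^{2k}/k!$, as in \eqref{mix}. The squared norm $r_k$ of the first row is then distributed as a sum of $m+k$ independent unit exponentials. The Gram matrix $\mathbf W_0$ of the other rows is independent of that row and unitarily invariant. Hence $\mu_k=\E\phi(r_k)$, where
\[
\phi(r)=\E\lambda_{\max}(\mathbf W_0+r\mathbf e_1\mathbf e_1^\dagger)
\]
is convex. For $a,b\ge0$, convexity gives $\phi(r+a+b)-\phi(r+a)\ge\phi(r+b)-\phi(r)$. Taking $r=r_k$ and independent unit exponentials $a,b$ shows that $D_k$ is nondecreasing.

Integrating $xF_0'=Nd_0$ gives $\mu_0=ND_0$. By \eqref{zdef},
\[
l\int_0^\infty z_l=\mu_l-ND_l-lD_{l-1}=N(D_0-D_l)+\sum_{k=0}^{l-1}(D_k-D_{l-1})\le0.
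\]
Together with the sign pattern of $z_l$, this gives $\int_0^Xz_l<0$ for all $X>0$.

\section{Proofs of the Propositions}\label{appD}
\begin{proof}[Proof of Proposition~\ref{pro1}]
The arrays in part 2) are those with $p\ge2$. For them, $z_1<0$ everywhere by Lemma~\ref{lem3}. The last sum in \eqref{Z} tends to $z_1(t)$ as $K\to0$, so the derivative is negative for small $K>0$.

Let $p\le1$, and use the notation of Appendix~\ref{appB}. By \eqref{I3}, $c_l\le p/(l+1)$. Hence
\[
e_l\ge\frac l{1+p},\qquad\frac{e_l}{\delta_l}\ge\frac{l+1-p}{b_l}\ge\frac1{l-1+t_0},
\]
where $t_0=N+1$ for $p=0$ and $t_0=9$ for $p=1$. By \eqref{shift} and Jensen's inequality,
\[
\bar e=\theta x\sum_{l\ge1}\nu_{l-1}\frac{e_l}{\delta_l}>\frac{\theta x}{\bar k+t_0}\ge\frac{\theta x}{(1+p)\bar e+t_0}.
\]
If $\bar e\le\theta$, this forces $x<(1+p)NK+t_0\le(K+1)t_0$, that is, $t<t_0$. Part 1) now follows from \eqref{sign}.
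\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro2}]
Assume $m\le n$, so that $\|\Hb\|^2=n$. The case $t>n$ is covered by the first paragraph of Appendix~\ref{appB}, and the case $m=1$ is Theorem~\ref{thm1}. Let $t\le n$ and $m\ge2$, and put $a=\sqrt{nK}$ and $r=\sqrt{t(K+1)}$.

Let $\mathbf Q$ be a Haar distributed $n\times m$ matrix with orthonormal columns, independent of $\mathbf G$. Let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $\mathbf X=a\mathbf Q+\mathbf G$, and let $\mathbf u,\mathbf v$ be its leading singular vectors. Then $P_K(t)=\Pr\{\sigma_1\le r\}$, and $\partial\sigma_1/\partial a=\Re\,\mathbf u^\dagger\mathbf Q\mathbf v$ almost surely. If $f$ is the density of $\sigma_1$, it follows that
\begin{equation}\label{orth}
2K\frac{\partial P_K(t)}{\partial K}=f(r)\left(\kappa r-a\,\E[\Re\,\mathbf u^\dagger\mathbf Q\mathbf v\mid\sigma_1=r]\right).
\end{equation}

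Condition on $\mathbf X$ and rotate it to diagonal form. Then $\mathbf Q$ has density proportional to $\exp(2a\sum_i\sigma_i\Re Q_{ii})$, and $\mathbf u^\dagger\mathbf Q\mathbf v$ is the first entry $q_1$ of its first column $\mathbf q$. Let $\mathbf X_2$ consist of the last $m-1$ columns of the diagonal matrix $\mathbf X$, so that its first row is zero. Integrating out the other columns of $\mathbf Q$ \cite{james} shows that $\mathbf q$ has density on the unit sphere proportional to
\[
e^{2ar\Re q_1}\,\psi(\mathbf q),\qquad\psi(\mathbf q)={}_0\tilde F_1\big(n-1;\,a^2\mathbf X_2^\dagger(\mathbf I-\mathbf q\mathbf q^\dagger)\mathbf X_2\big).
\]
This hypergeometric function is a series of Schur polynomials with positive coefficients, so it increases with the eigenvalues of its argument. Write $\mathbf q=(q_1,\sqrt{1-|q_1|^2}\,\tilde{\mathbf q})$. For each $\tilde{\mathbf q}$, the function $\psi$ is nondecreasing in $|q_1|$ and does not depend on $\arg q_1$. Under the uniform law, $|q_1|$, $\arg q_1$ and $\tilde{\mathbf q}$ are independent.

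The conditional mean of $\Re q_1$ given $|q_1|=u$ is $uI_1(2aru)/I_0(2aru)$, where $I_0$ and $I_1$ are modified Bessel functions. It increases with $u$. By Chebyshev's association inequality, $\E\Re q_1$ is at least its value for $\psi\equiv1$. That value corresponds to the $n\times1$ channel with the same $K$ and $t$. For that channel the bracket in \eqref{orth} is negative by Theorem~\ref{thm1}, so it is negative here too.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro3}]
It remains to prove the first assertion. Put $x=t(K+1)$, $\mathbf M=\sqrt K\Hb\mathbf T^{-1/2}$ and $\mathbf X=\mathbf M+\mathbf G$. Then $P=P_K(t)$ is the probability that $\mathbf X$ lies in the symmetric convex set $\mathcal C=\{\mathbf X:\|\mathbf X\mathbf T^{1/2}\|^2\le x\}$. Write $\mathbf A\cdot\mathbf B=\Re\tr\mathbf A^\dagger\mathbf B$, and let
\[
\mathbf D=\mathbf M-\E[\mathbf X\mid\mathcal C]=-\tfrac12\nabla_{\mathbf M}\log P.
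\]
Rescaling $\mathbf X$ by $\sqrt x$ and applying Jensen's inequality gives
\[
x\,\partial_x\log P=N-\E[\mathbf X\cdot(\mathbf X-\mathbf M)\mid\mathcal C]<N+\mathbf M\cdot\mathbf D-\|\mathbf D\|_F^2.
\]
In real coordinates, the Jacobian of $\mathbf D$ with respect to $\mathbf M$ is $\mathbf I-2\operatorname{Cov}(\mathbf X\mid\mathcal C)\preceq\mathbf I$. It is positive semidefinite, because $P$ is a convolution of log-concave functions and is therefore log-concave in $\mathbf M$ \cite{prekopa}. By symmetry, $\mathbf D=\mathbf 0$ at $\mathbf M=\mathbf 0$. Thus $\mathbf D$ is the image of $\mathbf M$ under a symmetric operator with spectrum in $[0,1]$, and $\mathbf M\cdot\mathbf D\ge\|\mathbf D\|_F^2$. Consequently,
\[
K\frac{\partial\log P_K(t)}{\partial K}=\kappa x\,\partial_x\log P-\mathbf M\cdot\mathbf D<\kappa N-\|\mathbf D\|_F^2.
\]
With $\mathbf u=\Hb\mathbf v/\sqrt{t_*}$, the Cauchy--Schwarz inequality gives
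\[
\|\mathbf D\|_F\sqrt{\mathbf v^\dagger\mathbf T\mathbf v}\ge\Re\,\mathbf u^\dagger\mathbf D\mathbf T^{1/2}\mathbf v\ge\sqrt{Kt_*}-\sqrt x.
\]
Under \eqref{window}, this implies $\|\mathbf D\|_F^2\ge\kappa N$, and the derivative is negative.
\end{proof}

\end{document}
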